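\documentclass[a4paper,11pt,fleqn,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\Re}{\mathop{\rm Re}\nolimits}
\renewcommand{\Im}{\mathop{\rm Im}\nolimits}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Faber polynomials of matrices for polygons with a re-entrant corner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Beckermann and Crouzeix bounded $\|F_n(A)\|$ independently of $n$ for the Faber
polynomials of a convex set containing the numerical range of $A$, from which a
circular notch has been cut. They require that the norm, or the numerical radius,
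of the resolvent at the center of the notch be at most the reciprocal of its
radius. We ask what happens if the notch has a corner. For a non-convex polygon
$E$, and Hilbert space operators satisfying such a condition for every disk outside
$E$, we prove that the supremum of $\|F_n(A)\|$ has exact order $(\log n)^\kappa$.
The exponent $\kappa\in(0,1)$ is an explicit function of the sharpest re-entrant
angle, and is different for the norm and for the numerical radius. If $0\notin E$,
the optimal residual polynomials of $E$ lose the same factor, and we determine up
to constants how much of it can be recovered by giving up some optimality on $E$.
\end{abstract}

\maketitle

\noindent{\bf Classification AMS:} 47A12, 47A25, 30E10, 65F10

\section{Introduction and statement of the results}

Let $A$ be a square matrix or, more generally, a bounded operator on a complex
Hilbert space, with spectrum $\sigma(A)$ and numerical range $W(A)$. We write
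$\PP_n$ for the polynomials of degree at most $n$, and $\|p\|_E$ for the maximum of
$|p|$ on a compact set $E$. A standard way of estimating the ideal GMRES quantity
\cite{GT} is to compare it with a constrained Chebyshev problem on a set
$E\supset\sigma(A)$. The two problems are
\begin{align}\label{delta}
  \delta_n(A)=\min_{p\in\PP_n,\ p(0)=1}\|p(A)\|,\qquad
  \delta(n,E)=\min_{p\in\PP_n,\ p(0)=1}\|p\|_E .
\end{align}
The usual link between them is the Faber polynomial $F_n$, the polynomial part at
infinity of $\Phi^n$. Here $\Phi$ is the conformal map from the exterior of $E$ onto
$\{|\zeta|>1\}$ with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$.

In our results, $E$ is a \emph{non-convex polygon}, that is, a non-convex compact set
bounded by a simple closed polygonal line. Its vertices are $a_1,\dots,a_m$, and
$2\theta_j\in(0,2\pi)\setminus\{\pi\}$ is the opening of $\C\setminus E$ at $a_j$. We put
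\begin{align*}
  \theta=\min_j\theta_j\in(0,\pi/2),\qquad \alpha=2\theta/\pi,\qquad
  d(z)=\min_j|z-a_j| .
\end{align*}
Unless stated otherwise, $c$ and $C$ are positive constants depending only on $E$,
and $X\asymp Y$ means $cY\le X\le CY$. In the scalar theory, which goes back to
K\"ovari and Pommerenke \cite{KP}, re-entrant corners do no harm. We will need the
following estimates of classical type, in which $ds$ is arc length.

\begin{lemma}\label{scalar}
For $n\ge1$ we have $1\le\|F_n\|_E\le C$. Moreover, for every segment
$J\subset\partial E$ and every $z\in\partial E$,
\begin{align}\label{osc}
  \Big|\int_J\Phi^n\,ds\Big|\le Cn^{-\alpha},\qquad
  |F_n(z)-\Phi(z)^n|\le C\min\Big\{1,\frac{n^{-\alpha}}{d(z)}\Big\}.
\end{align}
\end{lemma}

If $0\notin E$ and $\gamma=1/|\Phi(0)|$, the maximum principle outside $E$ then gives
\begin{align}\label{BW}
  \delta(n,E)\ge\gamma^n,\qquad |F_n(0)|\ge\gamma^{-n}-C .
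\end{align}
Thus, for large $n$, the polynomial $F_n/F_n(0)$ solves the second problem in
\eqref{delta} up to a constant factor. To use it in the first, one has to bound
$\|F_n(A)\|$.

Toh and Trefethen \cite{TT} obtained a bound linear in $n$ from a condition of Kreiss
type. Beckermann \cite{Be} proved $\|F_n(A)\|\le2$ for convex sets containing $W(A)$,
and such sets are now known to be $2$-spectral \cite{Jin,LS}. Let $w_1(T)=\|T\|$, and
let $w_2(T)$ be the numerical radius of $T$. Beckermann and Crouzeix \cite{BC} removed
a disk $\{|z-z_0|<r\}$ from a convex set containing $W(A)$, leaving a simply connected
set. They showed that $\|F_n(A)\|$ stays bounded provided that
$w_\rho((A-z_0)^{-1})\le1/r$, with one constant for $\rho=1$ and a larger one for
$\rho=2$. They also treated several disks, and a channel with a rounded end.

We ask whether the notch may end in a corner. To give $A$ the best chance, we impose
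the condition of \cite{BC} on \emph{all} disks outside $E$. For $\rho\in\{1,2\}$, let
$\cA_\rho(E)$ be the class of Hilbert space operators with $\sigma(A)\subset E$ and
\begin{align}\label{class}
  w_\rho\big((A-z)^{-1}\big)\le\frac1{\dist(z,E)}\quad\text{for all }z\notin E,
\end{align}
and put
\begin{align*}
  M_\rho(p)=\sup\{\|p(A)\|\,;\ A\in\cA_\rho(E)\}.
\end{align*}
For a convex set, both conditions would just mean that it contains $W(A)$.

Dritschel, Est\'evez and Yakubovich \cite[Theorem~2]{DEY} proved that \eqref{class} with
$\rho=1$ makes a sufficiently regular domain $K$-spectral if an exterior disk of fixed
radius touches every boundary point. They also noted that this conclusion fails for
certain compact sets without interior. Recent explicit constants for non-convex domains
are due to Crouzeix and Greenbaum \cite{CG} and, for analytic boundaries, to Putinar and
Tsikalas \cite{PT}. At a re-entrant corner there is no touching disk, and the integral
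which enters the estimates of \cite{BC,CG} diverges. By applying
\cite[Theorem~1]{CG} to a polygon at distance $n^{-2}$ from $E$, one gets
$M_\rho(F_n)=O(\log n)$. The true order lies strictly between $1$ and $\log n$.

\begin{theorem}\label{main}
Let $E$ be a non-convex polygon, and define $\kappa\in(0,1)$ by\\[2pt]
{\bf (a)} $\kappa=1-2\theta/\pi$ \ if $\rho=1$,\\[2pt]
{\bf (b)} $\displaystyle\kappa=\frac2\pi\arccos\frac{\sin\theta}{2-\sin\theta}$ \ if $\rho=2$.\\[2pt]
Then, for all $n\ge2$,
\begin{align*}
  c\,(\log n)^\kappa\le M_\rho(F_n)\le C\,(\log n)^\kappa .
\end{align*}
The lower bound is achieved by matrices of order at most $Cn\log n$. The upper bound
extends to all $p\in\PP_n$ in the form $M_\rho(p)\le C(\log n)^\kappa\|p\|_E$.
\end{theorem}

For an L-shaped set the exponents are $1/2$ and $0.63\ldots$. So the two hypotheses of
\cite{BC}, which there affect only the constant, here lead to different rates.

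Logarithmic losses are familiar for sectorial and Ritt operators. Schwenninger
\cite{S1,S2} gives logarithmic upper bounds, and Hilbert space examples for every
smaller power of the logarithm. From that theory we borrow McIntosh's square functions
\cite{Mc}, and multipliers on the trigonometric basis of $L^2(|1-\zeta|^{\pm\kappa})$,
see \cite{BaCl,Ni,S1}. The relation between the exponent of such a weight and an angle
goes back to Helson and Szeg\H{o} \cite{HS}. Our problem differs in two respects.
First, $p$ is bounded only on $E$, while $\sigma(A)$ may fill $E$. Secondly, the
polynomial in the lower bound is prescribed, and it tends to zero inside $E$. A matrix
must therefore pick up its values at the boundary, where \eqref{class} leaves the least
room for non-normality.

In \S2 we prove Lemma~\ref{scalar}, then the upper bound
(Lemmas~\ref{local}--\ref{upper}), and then the lower bound (Lemmas~\ref{block} and
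\ref{lower}), which holds for all bounded polynomials close to $\Phi^n$ in the mean.
In \S3 we return to \eqref{delta}, with $0\notin E$. Among the polynomials which solve
the Chebyshev problem up to a factor $1+\varepsilon$, $0\le\varepsilon\le1/2$, we show
that the least value of $M_\rho(p)$ has order
$\gamma^n(\log\min\{n,1/\varepsilon\})^\kappa$.

\section{Proof of the main theorem}

The origin plays no role in this section, and we apply rigid motions freely. We write
$D(z_0,r)$ for an open disk. In both cases of Theorem~\ref{main} we have
\begin{align}\label{beta}
  \kappa=\frac{2\beta}\pi,\qquad\text{where}\quad
  \cos\beta=\frac{\sin\theta}{\rho-(\rho-1)\sin\theta},\quad 0<\beta<\frac\pi2 .
\end{align}

\begin{proof}[Proof of Lemma~\ref{scalar}]
Let $\Psi=\Phi^{-1}$ and $\zeta_j=\Phi(a_j)$. By the Schwarz--Christoffel formula,
\begin{align}\label{SC}
  |\Psi'(\zeta)|=\text{const}\cdot\prod_j|\zeta-\zeta_j|^{2\theta_j/\pi-1},
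  \qquad|\zeta|=1 .
\end{align}
If $r$ is the distance from $e^{it}$ to the nearest $\zeta_j$, the function
$t\mapsto|\Psi'(e^{it})|$ is therefore $O(r^{\alpha-1})$, with derivative
$O(r^{\alpha-2})$. In $\int_J\Phi^nds=\int e^{int}|\Psi'(e^{it})|\,dt$, the part where
$r\le1/n$ is $O(n^{-\alpha})$. So is the rest, after an integration by parts.

For $n\ge1$ and $z\in\partial E$ not a vertex, the formula of K\"ovari and Pommerenke
\cite{KP}, see also \cite[\S2]{BC}, reads
\begin{align}\label{KP}
  F_n(z)-\Phi(z)^n=\frac1\pi\int_{\partial E\setminus\{z\}}\Phi(\sigma)^n\,
  d_\sigma\arg(\sigma-z).
\end{align}
The measure $d_\sigma\arg(\sigma-z)$ has total variation at most $m\pi$, and vanishes on
the side containing $z$. On any other side its density has the form
$\pm h/(h^2+(s-s_0)^2)$. Where $|\sigma-z|\ge r$, the supremum and the variation of this
density are $O(1/r)$. Integrating by parts, we get for continuous $G$ of bounded variation
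\begin{align}\label{far}
  \Big|\int_{|\sigma-z|\ge r}G(\sigma)\Phi(\sigma)^n\,d_\sigma\arg(\sigma-z)\Big|
  \le\frac{Cn^{-\alpha}}r\,(\sup|G|+\Var G).
\end{align}
Points on different sides satisfy
\begin{align}\label{sides}
  |\sigma-z|\ge c\max\{d(\sigma),d(z)\}.
\end{align}
Taking $G=1$ and $r=c\,d(z)$ completes the proof of \eqref{osc}, and gives
$\|F_n\|_E\le C$. The maximum principle for $F_n/\Phi^n$ gives $\|F_n\|_E\ge1$.
\end{proof}

We call a disk $D(z_0,r)$ \emph{free} for $A$ if $\|(A-z_0)x\|\ge r\|x\|$ for all $x$.
A disk contained in a free disk is free. For $z_0\notin\sigma(A)$, $y=(A-z_0)x$ and
$|\zeta|=1$ we have
\begin{align*}
  \|(A-z_0-\tfrac r2\zeta)x\|^2-\tfrac{r^2}4\|x\|^2
  =\|y\|^2-r\Re\big(\zeta\langle(A-z_0)^{-1}y,y\rangle\big).
\end{align*}
Hence, if $\sigma(A)\subset E$, condition \eqref{class} is equivalent to the following one.
\begin{itemize}
\item[(F)] Whenever $D(z_0,r)$ is disjoint from $E$, all disks $D(z_1,r/\rho)$ with
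$|z_1-z_0|=r-r/\rho$ are free for $A$.
\end{itemize}
It implies $\|(A-z)^{-1}\|\le2/\dist(z,E)$.

We first treat functions concentrated at one distance $t$ from the vertices. The proof
combines the semi-bounded kernel of \cite{BC} with a reflection in the sides, as used for
sectors in \cite{CD}. Put $m_t(z)=\min\{d(z)/t,\,t/d(z)\}$.

\begin{lemma}\label{local}
Let $A\in\cA_\rho(E)$ have its spectrum in the interior of $E$. If $f$ is rational and
$|f|\le m_t$ on $E$ for some $t>0$, then $\|f(A)\|\le C$.
\end{lemma}

\begin{proof}
For a side $\Gamma=[a,a']$, let
$I(g)=\frac1{2\pi i}\int_\Gamma g(\sigma)(\sigma-A)^{-1}d\sigma$. By Cauchy's formula it
suffices to bound $I(f)$ for each side.

Let $\Delta$ be a closed rhombus with long diagonal $\Gamma$, and let
$v(z)=(z-a)(a'-z)/(a'-a)^2$. If $\Delta$ is thin enough, then $|v|\asymp d$ and
$\Re v\ge0$ on $\Delta$. Moreover, one half of $\Delta$ lies in $E$, the other half
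$\Delta^+$ meets $E$ only in $\Gamma$, and $\dist(z,E)\ge c\,d(z)$ on the union $\Gamma^+$
of the two outer edges. If $g$ is holomorphic near $\Delta^+$ and $|g|\le Cm_t$ on
$\Delta^+$, moving the path to $\Gamma^+$ gives
\begin{align}\label{Ig}
  \|I(g)\|\le C\int_{\Gamma^+}\frac{m_t}{d}\,ds\le C .
\end{align}
This applies to $f^\#(z)=\overline{f(z^*)}$, where $z^*$ is the mirror image of $z$ in
$\Gamma$. It also applies to $\chi=tv/(t+v)^2$, which satisfies $|\chi|\asymp m_t$ on
$\Delta$ and $\chi\ge0$ on $\Gamma$.

Let $\nu$ be the outer normal of $\Gamma$ and
$\mu(\sigma)=\frac1\pi\Re\big(\nu(\sigma-A)^{-1}\big)$. Since $d\sigma=i\nu\,ds$,
\begin{align}\label{Imu}
  \int_\Gamma f\mu\,ds=I(f)+I(f^\#)^*,\qquad
  \int_\Gamma\chi\mu\,ds=I(\chi)+I(\chi)^* .
\end{align}
By (F), the disk $D(\sigma+r\nu,r)$ is free for $\sigma\in\Gamma$ and $r=c\,d(\sigma)$.
With $y=(\sigma-A)x$, this says that $\|y\|^2+2\pi r\langle\mu(\sigma)y,y\rangle\ge0$.
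Thus $\widetilde\mu=\mu+C/d$ is positive semi-definite. The Cauchy--Schwarz inequality,
\eqref{Ig}, \eqref{Imu} and $\int_\Gamma m_t/d\,ds\le C$ now give
\begin{align*}
  \Big\|\int_\Gamma f\widetilde\mu\,ds\Big\|
  \le\Big\|\int_\Gamma|f|\,\widetilde\mu\,ds\Big\|
  \le C\Big\|\int_\Gamma\chi\widetilde\mu\,ds\Big\|\le C .
\end{align*}
So $\|\int_\Gamma f\mu\,ds\|\le C$, and the first identity in \eqref{Imu} bounds $I(f)$.
\end{proof}

Adding the scales by the triangle inequality would cost a full logarithm. We add them by
means of the following estimate, in which $\psi(z)=z/(1+z)^2$.

\begin{lemma}\label{square}
Let $\omega=\pi/2+\beta$, and let $B$ be a bounded operator with spectrum in
$\{z\ne0\,;\,|\arg z|\le\omega\}$ such that $R(t)=t(t+B)^{-1}$ satisfies
$\|R(t)\|\le1/\cos\beta$ for all $t>0$. Then, for $0<\tau\le1/3$ and $L=\log(1/\tau)$,
\begin{align*}
  \int_\tau^1\|\psi(B/t)x\|^2\,\frac{dt}t\le CL^\kappa\|x\|^2,
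\end{align*}
where $C$ depends only on $\beta$.
\end{lemma}

\begin{proof}
Let $\|x\|=1$ and $y=R(1)(1-R(\tau))x$. We have $\psi(B/t)=tR'(t)$ and
\begin{align*}
  \psi(B/t)R(s)&=\tfrac st\,R(t)^2(1-R(s)),\\
  \psi(B/t)(1-R(s))&=\tfrac ts\,(1-R(t))^2R(s).
\end{align*}
Since $x-y=R(\tau)x+(1-R(1))(1-R(\tau))x$, it follows that
\begin{align}\label{tails}
  \|\psi(B/t)(x-y)\|\le C\Big(\frac\tau t+t\Big),\qquad
  \|\psi(B/t)y\|\le C\min\Big\{\frac t\tau,\frac1t\Big\}.
\end{align}
By the first inequality we may replace $x$ by $y$ in the integral to be estimated.
Euler's beta integral gives
\begin{align}\label{mellin}
  \int_0^\infty t^{i\xi}\psi(B/t)y\,\frac{dt}t=\frac{\pi\xi}{\sinh\pi\xi}\,B^{i\xi}y,
  \qquad\xi\in\R .
\end{align}
Put $Y(\xi)=\|B^{i\xi}y\|^2$. By Plancherel's theorem, we have to show that
\begin{align}\label{goal}
  \int_\R\Big(\frac{\pi\xi}{\sinh\pi\xi}\Big)^2Y(\xi)\,d\xi\le CL^\kappa .
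\end{align}
In \eqref{mellin}, the part outside $[\tau,1]$ is bounded by \eqref{tails}. An integration
by parts bounds $\int_\tau^1t^{i\xi}R'(t)y\,dt$ by $C(1+|\xi|L)$. Hence
\begin{align}\label{low}
  Y(\xi)\le C\quad\text{for }|\xi|\le1/L .
\end{align}

For the other $\xi$ we use the exact resolvent constant. Expanding
$\|(t+B)u\|^2\ge t^2\cos^2\beta\,\|u\|^2$ at $t=\|Bu\|/(\|u\|\sin\beta)$, we find
\begin{align}\label{angle}
  \Re\langle Bu,u\rangle+\sin\beta\,\|Bu\|\,\|u\|\ge0\quad\text{for all }u .
\end{align}
In the strip $|\Im\zeta|<1/2$ define, with principal powers,
\begin{align*}
  G(\zeta)=\big(\cosh\pi(\zeta-\tfrac1L)\big)^{-\frac{1+\kappa}4}
           \big(\cosh\pi(\zeta+\tfrac1L)\big)^{-\frac{1+\kappa}4}
           \big(\cosh\tfrac{\pi\zeta}2\big)^{-\frac{1-\kappa}2}.
\end{align*}
Its boundary values $G_\pm(\xi)=G(\xi\pm i/2)$ satisfy $G_-=\overline{G_+}$ and
\begin{align}
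  |G_+(\xi)|^2&=\big|\sinh^2\pi\xi-\sinh^2\tfrac\pi L\big|^{-\frac{1+\kappa}2}
     \big(\tfrac12\cosh\pi\xi\big)^{-\frac{1-\kappa}2},\label{mod}\\
  |\arg G_+(\xi)^2|&=\omega+(1-\kappa)\arctan\tanh\tfrac{\pi|\xi|}2
     \le\tfrac{\pi+\omega}2\qquad\text{for }|\xi|>1/L.\label{arg}
\end{align}
The singularities of $|G_+|^2$ are integrable. Also, $|G(\zeta)|^2$ decays like
$e^{-(\pi+\omega)|\Re\zeta|}$, whereas $\|B^{i\xi}\|=O(e^{\omega'|\xi|})$ for every
$\omega'>\omega$. We may therefore apply Cauchy's theorem in the strip to
$G(\zeta)(e^{-s}B)^{i\zeta+1/2}y$, for $s\in\R$. It shows that
\begin{align*}
  u(s)=\int_\R G_-(\xi)e^{-is\xi}B^{i\xi}y\,d\xi\quad\text{satisfies}\quad
  e^{-s}Bu(s)=\int_\R G_+(\xi)e^{-is\xi}B^{i\xi}y\,d\xi .
\end{align*}
Insert $u(s)$ in \eqref{angle}, multiply by $e^{-s}$ and integrate over $s$. By the
Cauchy--Schwarz inequality and Plancherel's theorem,
\begin{align}\label{kernel}
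  \int_\R k(\xi)Y(\xi)\,d\xi\ge0,\qquad k=\Re G_+^2+\sin\beta\,|G_+|^2 .
\end{align}
Since $\sin\beta=-\cos\omega$ and $\pi+\omega<2\pi$, formulas \eqref{arg} and \eqref{mod} give
\begin{align*}
  -k(\xi)\ge c\min\{1,|\xi|\}\,|G_+(\xi)|^2
  \ge c\Big(\frac{\pi\xi}{\sinh\pi\xi}\Big)^2\qquad\text{for }|\xi|>1/L .
\end{align*}
On the remaining interval,
\begin{align*}
  \int_{-1/L}^{1/L}|k|\,d\xi\le C\int_{-1/L}^{1/L}(L^{-2}-\xi^2)^{-\frac{1+\kappa}2}d\xi
  \le CL^\kappa .
\end{align*}
Now \eqref{goal} follows from \eqref{kernel} and \eqref{low}.
\end{proof}

\begin{lemma}\label{upper}
Let $0<\tau\le1/3$, and let $p$ be a polynomial with $\|p\|_E\le1$ and
$|p(z)-p(a_j)|\le|z-a_j|/\tau$ for all $z\in E$ and all $j$. Then
$M_\rho(p)\le C(\log1/\tau)^\kappa$.
\end{lemma}

\begin{proof}
Let $A\in\cA_\rho(E)$, and suppose first that $\sigma(A)$ lies in the interior of $E$.
Let $\ell_1,\dots,\ell_m$ be the Lagrange polynomials of the nodes $a_j$. Their sum is $1$,
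so it suffices to bound $(p\ell)(A)$ for $\ell=\ell_j$. We place $a_j$ at $0$, with the
negative axis bisecting the exterior angle.

For small $t$, the disk $D(-t,t\sin\theta)$ is disjoint from $E$. Apply (F) with the center
$z_1$ closest to $0$. By \eqref{beta}, there is $s_0>0$ such that $D(-s,s\cos\beta)$ is free
and disjoint from $E$ for $0<s\le s_0$. With $S=\sin^2\beta$, freeness means
\begin{align*}
  Q_A(s,y):=\|Ay\|^2+2s\Re\langle Ay,y\rangle+s^2S\|y\|^2\ge0 .
\end{align*}
A M\"obius map removes the restriction on $s$. Let $h=s_0S$, $b(z)=z/(z+h)$ and $B=b(A)$.
For $x=(A+h)y$ and every $t>0$,
\begin{align*}
  Q_B(t,x)&=(1+2t+t^2S)\|Ay\|^2+2ht(1+tS)\Re\langle Ay,y\rangle+h^2t^2S\|y\|^2\\
  &\ge(1+tS)^2\,Q_A\Big(\frac{ht}{1+tS},y\Big)\ge0 .
\end{align*}
The same computation for the scalars $z\in E$ shows that $b(E)$ lies in the closed sector
$|\arg\zeta|\le\pi/2+\beta$. Thus Lemma~\ref{square} applies to $B$, and hence also to $B^*$.

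Let $\phi(\zeta)=P(\zeta/(1+\zeta))$, where $P(u)=10u^3-15u^4+6u^5$. Then $\phi(0)=0$,
$\phi(\infty)=1$ and $\zeta\phi'(\zeta)=30\psi(\zeta)^3$, so that
\begin{align}\label{split}
\begin{split}
  p\ell={}&p(0)\,\ell\,\big(1-\phi(b/\tau)\big)+\big(p-p(0)\big)\,\ell\,\big(1-\phi(b/\tau)\big)\\
  &+p\ell\,\phi(b)+30\int_\tau^1p\ell\,\psi(b/t)^3\,\frac{dt}t .
\end{split}
\end{align}
At $A$, the first term is bounded, since $\phi(B/\tau)=P(1-R(\tau))$ and, by Cauchy's
formula, $\|\ell(A)\|\le C$. For the other terms we note that $|b(z)|\asymp|z|$ on $E$,
that $|1+\zeta|\asymp1+|\zeta|$ in the sector, and that
\begin{align*}
  |\ell(z)|\min\{|z|/t,\,t/|z|\}\le Cm_t(z)\qquad\text{for }z\in E,\ 0<t\le1 .
\end{align*}
Indeed, either $d(z)=|z|$, or $|z|\ge c$ and $|\ell(z)|\le Cd(z)$. Consequently the second
term of \eqref{split}, the third term, and $f_t=p\ell\,\psi(b/t)$ are bounded on $E$ by
$Cm_\tau$, $Cm_1$ and $Cm_t$, respectively. By Lemma~\ref{local}, all three have norm at most
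$C$ at $A$. Finally, for unit vectors $x,y$, Lemma~\ref{square} gives
\begin{align*}
  \int_\tau^1\big|\langle f_t(A)\psi(B/t)x,\psi(B^*/t)y\rangle\big|\,\frac{dt}t
  \le C(\log1/\tau)^\kappa .
\end{align*}

In the general case, move each side of $E$ outwards, parallel to itself, by a small distance.
The new polygon $E'$ has the same angles and contains $E$ in its interior, and
$A\in\cA_\rho(E')$. As $E'$ tends to $E$ its vertices converge, so the angle of the rhombi,
the number $s_0$, and all the constants above can be chosen uniformly. By continuity of $p$
and of its divided differences, $p/2$ satisfies the hypotheses on $E'$ once $E'$ is close
enough to $E$.
\end{proof}

For the lower bound we need a matrix which detects the modulus of a polynomial on a boundary
segment, however fast its argument oscillates. The perturbation argument below is in the
spirit of Kato's smooth operators \cite{Ka}.

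\begin{lemma}\label{block}
Let $g\in\PP_n$ satisfy $|g|\le1$ on $K=\{\Re z\ge0,\ |z|\le4\}$, and suppose that
$I=\int_1^2|g(it)|\,dt>0$. Then there are a matrix $T$ of order at most $n+2$ and vectors
$b,b'$ of norm at most $1$ such that
\begin{align*}
  \|T\|\le3,\qquad\Re T\ge bb^*+b'b'^*,\qquad\langle g(T)b,b'\rangle\ge(I/16)^3 .
\end{align*}
\end{lemma}

\begin{proof}
Let $\eta=I/32$, and choose $0<h\le1/2$ with $\int_1^2|g(h+it)|\,dt\ge I/2$. On $L^2(1,2)$,
let $T_0$ be multiplication by $h+it$, and put
\begin{align*}
  b(t)=\eta,\qquad b'(t)=\eta\,e^{i\arg g(h+it)},\qquad T=T_0+bb^*+b'b'^* .
\end{align*}
Both $T_0$ and $T$ have norm at most $3$ and real part at least $h$, and
$\langle g(T_0)b,b'\rangle\ge\eta^2I/2$. By the resolvent identity,
\begin{align*}
  \langle(g(T)-g(T_0))b,b'\rangle=\sum_{v=b,\,b'}\frac1{2\pi i}\int_{\partial K}
  g(z)\,\langle(z-T)^{-1}v,b'\rangle\,\langle(z-T_0)^{-1}b,v\rangle\,dz .
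\end{align*}
The semicircle contributes at most $4\eta^4$. For the imaginary axis we use
\begin{align*}
  \int_0^\infty|\langle e^{-sT}v,b'\rangle|^2ds\le\frac{\eta^2}2,\qquad
  \int_0^\infty|\langle e^{-sT_0}b,v\rangle|^2ds\le2\pi\eta^4 .
\end{align*}
The first estimate follows from
$-\frac d{ds}\|e^{-sT}v\|^2\ge2|\langle e^{-sT}v,b'\rangle|^2$, and the second from
Plancherel's theorem for the function $b\bar v$. By Plancherel's theorem again, the two
resolvent factors have norms at most $\sqrt\pi\,\eta$ and $2\pi\eta^2$ in $L^2(i\R)$. So the
axis contributes at most $2\sqrt\pi\,\eta^3$, and
\begin{align*}
  |\langle g(T)b,b'\rangle|\ge\eta^2I/2-8\eta^3=(I/16)^3 .
\end{align*}
Multiplying $b'$ by a unimodular constant makes the inner product positive without changing
$T$. It remains to compress $T$ to the span of $b',b,Tb,\dots,T^nb$, which preserves $g(T)b$
and the two operator inequalities.
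\end{proof}

We now place one such block at each scale near a corner. The blocks interact only through
the inner product on their entry and exit coordinates.

\begin{lemma}\label{lower}
For $M,a>0$ there are constants $c,C,N_0>0$, depending on $E,M,a$, with the following property.
If $N_0\le N\le n$, and if $p\in\PP_n$ satisfies
\begin{align*}
  \|p\|_E\le M,\qquad\int_{\partial E}|p-\Phi^n|\,ds\le MN^{-a},
\end{align*}
then $\|p(A)\|\ge c(\log N)^\kappa$ for a matrix $A\in\cA_\rho(E)$ of order at most $Cn\log N$.
\end{lemma}

\begin{proof}
We may assume $a\le\alpha$. Choose coordinates and $r_0>0$ such that, in $\{|z|\le r_0\}$, the
complement of $E$ coincides with the wedge $V=\{z\ne0\,;\,|\arg(-z)|<\theta\}$. Let
$e_\theta=e^{i(\pi/2-\theta)}$. The half-plane $\Pi=\{\Re(\bar e_\theta z)\ge0\}$ is disjoint
from $V$ and contains $1$, and $ie_\theta\R_+$ is a side of $V$. Put
\begin{align*}
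  r_1=\tfrac14r_0(1-\sin\theta),\quad\eta=(\tfrac12\cos\theta)^{1/2},\quad
  q=(1+\eta^{-2})^2,\quad\lambda_k=\lambda_*q^{k-L}
\end{align*}
for $1\le k\le L$. Here $\lambda_*\le r_1$ is a constant depending only on $E$, to be fixed
below, and $L$ is the largest integer with $\lambda_1\ge N^{-a/2}$. Thus $L\asymp\log N$ if
$N_0$ is large.

\smallskip\noindent\emph{The blocks.}
Write $p(\lambda_kz)=l_k(z)+(z-1)^2g_k(z)$ with $l_k\in\PP_1$. The left side is bounded by $M$
on $\{|z|\le4\}\setminus V$, a set which contains $D(1,1/2)$. By Cauchy's estimate and the
maximum principle, $l_k$, $l_k'$ and $g_k$ are bounded by $C$ on this set. With
$z=ie_\theta t$, the hypothesis and the first estimate in \eqref{osc} give
\begin{align*}
  9\int_1^2|g_k(z)|\,dt
  &\ge\Big|\int_1^2\big(p(\lambda_kz)-l_k(z)\big)\,\overline{\Phi(\lambda_kz)^n}\,dt\Big|\\
  &\ge1-\frac{MN^{-a}+Cn^{-\alpha}}{\lambda_k}\ge\frac12
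\end{align*}
if $N_0$ is large. We apply Lemma~\ref{block} to $g_k(e_\theta z)/C$ and multiply the resulting
matrix by $e_\theta$. This yields $T_k$, acting on a space $\cH_k$ of dimension at most $n+2$,
and vectors $b_k,b_k'$ of norm at most $1$, with
\begin{align}\label{Tk}
  \|T_k\|\le3,\qquad\Re(\bar e_\theta T_k)\ge b_kb_k^*+b_k'b_k'^*,\qquad
  \langle g_k(T_k)b_k,b_k'\rangle\ge c .
\end{align}

\smallskip\noindent\emph{The matrix.}
In this proof, $\oint$ denotes the mean over the unit circle. Let
$h_\pm(\zeta)=(1-\zeta)^{\pm\kappa}$. These functions are integrable on the circle and satisfy
$|\arg h_\pm|\le\beta$. Their Taylor coefficients satisfy $h_{\pm,0}=1$ and
$|h_{\pm,j}|\le1$. Let $\cH^\pm$ be the space of polynomials
$x^\pm=\sum_{k=1}^Lx_k^\pm\zeta^k$ with $\|x^\pm\|^2=\oint|h_\pm|\,|x^\pm|^2$, and let
$\cH^0=\bigoplus_k\cH_k$. On the orthogonal sum $\cH^+\oplus\cH^0\oplus\cH^-$ we define $y=Ax$ by
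\begin{align}\label{A}
  \begin{pmatrix}y_k^+\\y_k^0\\y_k^-\end{pmatrix}
  =\lambda_k\begin{pmatrix}1&0&0\\\eta b_k&T_k&0\\0&\eta b_k'^*&1\end{pmatrix}
  \begin{pmatrix}x_k^+\\x_k^0\\x_k^-\end{pmatrix},\qquad1\le k\le L .
\end{align}
The dimension is at most $L(n+4)$. The monomials have bounded norms in $\cH^\pm$, and
$|x_k^\pm|\le\oint|x^\pm|\le\|x^\pm\|(\oint|h_\mp|)^{1/2}$. Hence $\|A\|$ is at most
$\sum_k\lambda_k\le2\lambda_*$ times a constant depending only on $\kappa$. We fix $\lambda_*$
so that $\|A\|\le r_1$. The triangular form \eqref{A} then shows that
$\sigma(A)\subset\Pi\cap\{|z|\le r_1\}\subset E$.

\smallskip\noindent\emph{Verification of {\rm(F)}.}
Let $D=D(z_0,r)$ be disjoint from $E$. If $D$ does not meet $\{|z|\le r_1\}$, it is free because
$\|A\|\le r_1$. Suppose then that $D$ contains a point $z$ with $|z|\le r_1$. Any subdisk of $D$
of radius at most $r_0/4$ which contains $z$ lies in $D(0,r_0)$, hence in $V$. But all points of
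a disk of radius $r_0/4$ in $V$ have modulus greater than $\frac14r_0(1/\sin\theta-1)\ge r_1$.
Therefore $r<r_0/4$ and $D\subset V$. In particular $r\le|z_0|\sin\theta$.

Let $|z_1-z_0|=r-r/\rho$. By \eqref{beta} we have $r/\rho\le|z_1|\cos\beta$, so we can write
\begin{align*}
  z_1=-|z_1|e^{i\varphi},\qquad r/\rho=|z_1|\cos\beta',\qquad\beta\le\beta'<\pi/2 .
\end{align*}
The inclusion $D(z_1,r/\rho)\subset V$ gives $|\varphi|+\pi/2-\beta'\le\theta$. Hence
$|\varphi|\le\theta$ and $|\arg(e^{i\varphi}\bar e_\theta)|\le\beta'$. For $y=Ax$,
\begin{align*}
  \|(A-z_1)x\|^2-(r/\rho)^2\|x\|^2\ge2|z_1|\,\Lambda,\qquad
  \Lambda=\Re\big(e^{-i\varphi}\langle y,x\rangle\big)+\sin\beta'\,\|y\|\,\|x\|,
\end{align*}
and we must show that $\Lambda\ge0$. If $|\vartheta|\le\beta'$, then
$|1-e^{i\vartheta}\cos\beta'|\le\sin\beta'$, and so
\begin{align*}
  \Re u+\sin\beta'\,|u|\ge\cos\beta'\,\Re(e^{i\vartheta}u),\qquad u\in\C .
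\end{align*}
We use this with $e^{i\vartheta}=e^{i\varphi}\bar e_\theta$ in $\cH^0$, and pointwise with
$\vartheta=\arg h_\pm$ in $\cH^\pm$. Together with the Cauchy--Schwarz inequality, it gives
\begin{align}\label{three}
  \frac\Lambda{\cos\beta'}\ge\Re\Big(e^{-i\varphi}\oint h_+y^+\overline{x^+}
  +\bar e_\theta\langle y^0,x^0\rangle+e^{-i\varphi}\oint h_-y^-\overline{x^-}\Big).
\end{align}
Define vectors in Euclidean $\C^L$ by
\begin{align*}
  X_k^\pm=\lambda_k^{1/2}x_k^\pm,\qquad U_k=\lambda_k^{1/2}\langle x_k^0,b_k\rangle,\qquad
  U_k'=\lambda_k^{1/2}\langle x_k^0,b_k'\rangle .
\end{align*}
Let $H_\pm$ be the lower triangular matrix with entries $h_{\pm,j-k}\,q^{-(j-k)/2}$, $j\ge k$.
The two integrals in \eqref{three} equal $\langle H_+X^+,X^+\rangle$ and
$\langle H_-(X^-+\eta U'),X^-\rangle$. We have $\|H_\pm-1\|\le1/(\sqrt q-1)=\eta^2$, so that
$\|H_\pm\|\le2$ and $\Re(e^{-i\varphi}H_\pm)\ge\cos\theta-\eta^2=\eta^2$. In view of \eqref{Tk},
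the right side of \eqref{three} is therefore at least
\begin{align*}
  \eta^2\|X^+\|^2-\eta\|X^+\|\,\|U\|+\|U\|^2
  +\|U'\|^2-2\eta\|U'\|\,\|X^-\|+\eta^2\|X^-\|^2\ge0 .
\end{align*}
This proves that $A\in\cA_\rho(E)$.

\smallskip\noindent\emph{The norm of $p(A)$.}
Take $x=(x^+,0,0)$ with $x^+=\zeta+\dots+\zeta^L$. Then
\begin{align*}
  \|x\|^2\le\oint|1-\zeta|^\kappa\min\{L,\,2/|1-\zeta|\}^2\le CL^{1-\kappa}.
\end{align*}
Let $u=p(A)x$. Since $g_k(z)$ is the divided difference of $p(\lambda_k\,\cdot)$ at the nodes
$1,1,z$, formula \eqref{A} gives $u_k^-=\eta^2\langle g_k(T_k)b_k,b_k'\rangle\ge c$. As
$|h_+h_-|=1$, we conclude that
\begin{align*}
  cL\le\sum_{k=1}^Lu_k^-=\oint u^-\overline{x^+}\le\|u^-\|\,\|x^+\|
  \le\|p(A)\|\,\|x\|^2\le CL^{1-\kappa}\|p(A)\| .
\end{align*}
Thus $\|p(A)\|\ge cL^\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Every $z\in E$ close to $a_j$ lies on a segment in $E$ of fixed length starting at $a_j$.
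Markov's inequality on this segment, and the trivial bound for the other $z$, give
\begin{align}\label{markov}
  |p(z)-p(a_j)|\le Cn^2|z-a_j|\,\|p\|_E,\qquad p\in\PP_n,\ z\in E .
\end{align}
Lemma~\ref{upper} with $\tau=n^{-2}$ now yields $M_\rho(p)\le C(\log n)^\kappa\|p\|_E$. This
contains the upper bound for $F_n$, by Lemma~\ref{scalar}.

By \eqref{osc}, $\int_{\partial E}|F_n-\Phi^n|\,ds\le Cn^{-\alpha}\log n\le Cn^{-\alpha/2}$.
Lemma~\ref{lower} with $N=n$ gives the lower bound for $n\ge N_0$. For the remaining $n$ we take
a scalar $A\in E$ and use $\|F_n\|_E\ge1$.
\end{proof}

\begin{remark}\label{rem}{\rm
{\bf (a)} The orthogonal sum over $n$ of these matrices is a single operator $A\in\cA_\rho(E)$
with $\|F_n(A)\|\asymp(\log n)^\kappa$ for all $n\ge2$. Since $\|F_n\|_E\le C$, the polygon is
not $K$-spectral for $A$, whatever $K$. Thus one re-entrant corner, however flat, destroys the
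conclusion of \cite[Theorem~2]{DEY}. Among polygons, \eqref{class} forces bounded Faber
polynomials exactly for the convex ones.\\
{\bf (b)} The upper bound uses \eqref{class} only in an arbitrarily small fixed neighborhood of
$E$, on which the constant then depends. Both bounds use that the sides are straight, and we
make no claim for curved sides.
}\end{remark}

\section{An application to residual polynomials of Krylov methods}

Suppose now that $0\notin E$. A polynomial iteration for $Ax=b$, started at $0$, has the residual
$p(A)b$ with $p\in\PP_n$ and $p(0)=1$. If all we know is that $A\in\cA_\rho(E)$, then $M_\rho(p)$
is the reduction which can be guaranteed. For the Faber iteration it has order
$\gamma^n(\log n)^\kappa$ as $n\to\infty$. One might hope to do better with a polynomial which is
closer to optimal on $E$. The next result shows that closeness to optimality itself forces the loss.

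\begin{theorem}\label{trade}
Let $E$ be a non-convex polygon with $0\notin E$, and let $\rho$ and $\kappa$ be as in
Theorem~\ref{main}. For $n\ge2$ and $0\le\varepsilon\le1/2$, put $N=\min\{n,1/\varepsilon\}$. Then
\begin{align*}
  \inf\big\{M_\rho(p)\,;\ p\in\PP_n,\ p(0)=1,\ \|p\|_E\le(1+\varepsilon)\,\delta(n,E)\big\}
  \asymp\gamma^n(\log N)^\kappa .
\end{align*}
In particular, the polynomial attaining $\delta(n,E)$ satisfies
$M_\rho(p)\asymp\gamma^n(\log n)^\kappa$.
\end{theorem}

The proof needs a rate in the convergence $\delta(n,E)/\gamma^n\to1$. We get one by damping
$\Phi^n$ at the corners. Weighted Faber polynomials of this kind were used for unconstrained
Chebyshev polynomials by Mi\~na-D\'{\i}az, Rubin and Wennman \cite{MRW}.

\begin{lemma}\label{damped}
For all sufficiently large $k$ there is $q_k\in\PP_k$ which vanishes at $a_1,\dots,a_m$ and
satisfies $q_k(0)=1$ and $\|q_k\|_E\le\gamma^k(1+Ck^{-\alpha/5})$.
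\end{lemma}

\begin{proof}
Let $\eta=k^{-\alpha/5}$, $l=\lfloor(k-1)/m\rfloor$, and
\begin{align*}
  g(\zeta)=\prod_{j=1}^m\frac{\zeta-\zeta_j}{\zeta-(1-\eta)\zeta_j}
  \Big(1-\Big(\frac{(1-\eta)\zeta_j}\zeta\Big)^l\Big).
\end{align*}
This is a polynomial in $1/\zeta$ of degree less than $k$. Each M\"obius factor maps the unit
circle onto the circle with diameter $[0,2/(2-\eta)]$, and $l(1-\eta)^l\le C\eta$. Hence
$G=g\circ\Phi$ satisfies $|G|\le1+C\eta$ and $\Var G\le C$ on $\partial E$, and
$|G(0)-1|\le C\eta$. By \eqref{SC} we have $|\Phi(\sigma)-\zeta_j|\le C|\sigma-a_j|^{1/2}$, so
that also $|G|\le Cd^{1/2}/\eta$ on $\partial E$.

Write $\zeta^kg(\zeta)=\sum_{i=1}^ku_i\zeta^i$ and put $Q=\sum_{i=1}^ku_iF_i$. By \eqref{KP},
\begin{align*}
  Q(z)-G(z)\Phi(z)^k=\frac1\pi\int_{\partial E\setminus\{z\}}G(\sigma)\Phi(\sigma)^k\,
  d_\sigma\arg(\sigma-z).
\end{align*}
The part where $|\sigma-z|\ge\eta^4$ is $O(k^{-\alpha}\eta^{-4})=O(\eta)$, by \eqref{far}. In
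the other part only points with $d(\sigma)\le C\eta^4$ contribute, by \eqref{sides}, and there
$|G|\le C\eta$. So $|Q-G\Phi^k|\le C\eta$ on $\partial E$, including the vertices by continuity.
The difference vanishes at infinity, so the same bound holds outside $E$. It follows that
\begin{align*}
  \|Q\|_E\le1+C\eta,\qquad|Q(a_j)|\le C\eta,\qquad|Q(0)|\ge\gamma^{-k}(1-C\eta).
\end{align*}
We subtract the Lagrange interpolant of $Q$ at the vertices and normalize at $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{trade}]
By Lemma~\ref{damped}, after enlarging $C$, we have $\delta(n,E)\le\gamma^n(1+Cn^{-\alpha/5})$
for all $n$. Let $p$ be admissible, $P=\Phi(0)^np$, and $h(\zeta)=\zeta^{-n}P(\Psi(\zeta))$. Then
$h$ is holomorphic for $1<|\zeta|\le\infty$, with $h(\Phi(0))=1$ and $|h|\le1+CN^{-\alpha/5}$. If
$\omega_0$ is the harmonic measure of the unit circle at $\Phi(0)$, then
\begin{align*}
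  \int|h-1|^2\,d\omega_0=\int|h|^2\,d\omega_0-1\le CN^{-\alpha/5}.
\end{align*}
The density of $\omega_0$ is bounded below, and $\Psi'\in L^{2/(2-\alpha)}$ on the circle by
\eqref{SC}. Since $h$ is bounded, H\"older's inequality gives
\begin{align*}
  \int_{\partial E}|P-\Phi^n|\,ds=\int_{|\zeta|=1}|h-1|\,|\Psi'|\,|d\zeta|
  \le C\|h-1\|_{L^{2/\alpha}}\le CN^{-\alpha^2/10}.
\end{align*}
Lemma~\ref{lower}, applied to $P$, proves the lower bound for $N\ge N_0$. For smaller $N$ it
suffices that $M_\rho(p)\ge\|p\|_E\ge\gamma^n$.

For the upper bound, let $k\ge k_0$ and $n\ge k^{3/\alpha}$, where $k_0$ is a large constant, and
consider $p=q_kF_{n-k}/F_{n-k}(0)$. By \eqref{markov}, $|q_k|\le C\gamma^kk^2d$ on $E$. Hence
\eqref{osc} gives
\begin{align*}
  |q_kF_{n-k}|\le|q_k|+C\gamma^kk^2n^{-\alpha}\le\gamma^k(1+Ck^{-\alpha/5})
  \quad\text{on }\partial E .
\end{align*}
With \eqref{BW} we obtain a constant $C_1$ such that
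\begin{align*}
  \|p\|_E\le(1+C_1k^{-\alpha/5})\,\delta(n,E),\qquad
  |p|\le C\gamma^n\min\{1,k^2d\}\quad\text{on }E .
\end{align*}
By the second estimate and Lemma~\ref{upper}, $M_\rho(p)\le C\gamma^n(\log k)^\kappa$.

Given $\varepsilon>0$, let $k\ge k_0$ be the least integer with $C_1k^{-\alpha/5}\le\varepsilon$,
so that $\log k\le C\log(1/\varepsilon)$. If $n\ge k^{3/\alpha}$, the polynomial $p$ is admissible
and $\log k\le C\log N$. If $n<k^{3/\alpha}$, or if $\varepsilon=0$, then $\log n\le C\log N$, and
we apply Theorem~\ref{main} to the polynomial attaining $\delta(n,E)$.
\end{proof}

As an example, let $E$ be L-shaped, $0\notin E$ and $\rho=1$. The Faber and the Chebyshev residual
polynomials both have worst-case norm of order $\gamma^n\sqrt{\log n}$ as $n\to\infty$. This loss
belongs to these polynomials and not to GMRES. Indeed, for large $n$, Lemma~\ref{upper} with
$\tau=1/3$ shows that
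\begin{align*}
  p(z)=\frac{F_{n-m}(z)}{F_{n-m}(0)}\prod_{j=1}^m\Big(1-\frac z{a_j}\Big)
  \quad\text{satisfies}\quad\delta_n(A)\le\|p(A)\|\le C\gamma^n
\end{align*}
for all $A\in\cA_1(E)$. One Richardson step for each vertex thus removes the logarithm from the
Faber iteration.

\begin{thebibliography}{99}

\bibitem{BaCl} J.-B. Baillon and Ph. Cl\'ement, \emph{Examples of unbounded imaginary powers of
operators}, J. Funct. Anal. \textbf{100} (1991), 419--434.

\bibitem{Be} B. Beckermann, \emph{Image num\'erique, GMRES et polyn\^omes de Faber},
C. R. Math. Acad. Sci. Paris \textbf{340} (2005), 855--860.

\bibitem{BC} B. Beckermann and M. Crouzeix, \emph{Faber polynomials of matrices for non-convex
sets}, arXiv:1310.1356 (2013).

\bibitem{CD} M. Crouzeix and B. Delyon, \emph{Some estimates for analytic functions of strip or
sectorial operators}, Arch. Math. \textbf{81} (2003), 559--566.

\bibitem{CG} M. Crouzeix and A. Greenbaum, \emph{Update to: Spectral sets: numerical range and
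beyond}, arXiv:2609.22460 (2026); original paper in SIAM J. Matrix Anal. Appl. \textbf{40}
(2019), 1087--1101.

\bibitem{DEY} M. A. Dritschel, D. Est\'evez and D. Yakubovich, \emph{Tests for complete
$K$-spectral sets}, arXiv:1510.08350 (2015).

\bibitem{GT} A. Greenbaum and L. N. Trefethen, \emph{GMRES/CR and Arnoldi/Lanczos as matrix
approximation problems}, SIAM J. Sci. Comput. \textbf{15} (1994), 359--368.

\bibitem{HS} H. Helson and G. Szeg\H{o}, \emph{A problem in prediction theory},
Ann. Mat. Pura Appl. \textbf{51} (1960), 107--138.

\bibitem{Jin} S. Jin, \emph{The numerical range is a $2$-spectral set}, Preprints.org,
manuscript 202607.1919 (2026).

\bibitem{Ka} T. Kato, \emph{Wave operators and similarity for some non-selfadjoint operators},
Math. Ann. \textbf{162} (1966), 258--279.

\bibitem{KP} T. K\"ovari and Ch. Pommerenke, \emph{On Faber polynomials and Faber expansions},
Math. Z. \textbf{99} (1967), 193--206.

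\bibitem{LS} E. Lorist and F. L. Schwenninger, \emph{A solution to Crouzeix's conjecture},
arXiv:2608.03841 (2026).

\bibitem{Mc} A. McIntosh, \emph{Operators which have an $H_\infty$ functional calculus},
Proc. Centre Math. Anal. Austral. Nat. Univ. \textbf{14} (1986), 210--231.

\bibitem{MRW} E. Mi\~na-D\'{\i}az, O. Rubin and A. Wennman, \emph{Norms of Chebyshev and Faber
polynomials on curves with corners and cusps}, preprint (2025).

\bibitem{Ni} N. Nikolski, \emph{Sublinear dimension growth in the Kreiss matrix theorem},
St. Petersburg Math. J. \textbf{25} (2014), 361--396.

\bibitem{PT} M. Putinar and G. Tsikalas, \emph{A general framework for universal bounds on the
analytic functional calculus}, arXiv:2611.01503 (2026).

\bibitem{S1} F. L. Schwenninger, \emph{On measuring unboundedness of the $H^\infty$-calculus for
generators of analytic semigroups}, arXiv:1502.01535 (2015).

\bibitem{S2} F. L. Schwenninger, \emph{Functional calculus estimates for Tadmor--Ritt operators},
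arXiv:1507.00049 (2015).

\bibitem{TT} K.-C. Toh and L. N. Trefethen, \emph{The Kreiss matrix theorem on a general complex
domain}, SIAM J. Matrix Anal. Appl. \textbf{21} (1999), 145--165.

\end{thebibliography}

\end{document}
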